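# A SHORT PROOF OF STRONG OBSERVABILITY FOR A TWO-SPECIES BATCH BIOREACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract**
Karafyllis and Jiang proved that, in a batch culture of two species with constant yields and Michaelis-Menten kinetics, an arbitrarily short record of the nutrient determines both populations, unless the species have identical growth and mortality rates. We give a self-contained proof based on one integration, two limits and a monotonicity argument. The method also covers analytic growth rates with a simple zero at the origin. An example shows that the criterion fails for three species.

**Keywords:** strong observability, batch culture, chemostat.

## 1. Introduction

Before designing an observer for a bioreactor, one must know whether the measurements determine the state. We study this question for the competition model (see [6])

$$\dot x_i=(\mu_i(s)-D(t)-b_i)x_i\quad(i=1,\dots,n),\qquad \dot s=D(t)(s_{in}(t)-s)-\sum_{i=1}^n g_i(s)x_i. \tag{1.1}$$

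The populations $x_i>0$ are unknown, and the nutrient concentration $s\in A$ is measured. The inputs $D,s_{in}$ are non-negative, measurable and locally essentially bounded. The mortality rates $b_i\ge0$ are constant. The growth rates $\mu_i$ and uptake rates $g_i$ are bounded $C^1$ functions on $[0,+\infty)$, zero at $0$ and positive elsewhere. We take $A=(0,+\infty)$, and also allow $A=(0,s_{in})$ when $s_{in}$ is a fixed positive constant.

Our main subject is the batch culture with constant yields, that is, $D\equiv0$, $g_i=\mu_i$ and $A=(0,+\infty)$:

$$\dot x_i=(\mu_i(s)-b_i)x_i\quad(i=1,\dots,n),\qquad \dot s=-\sum_{i=1}^n\mu_i(s)x_i. \tag{1.2}$$

The Michaelis-Menten kinetics are

$$\mu_i(s)=\frac{a_is}{k_i+s},\qquad a_i,k_i>0. \tag{1.3}$$

For $n=2$, strong observability of (1.2), (1.3) was characterized in [2, Theorem 3.5], which makes the dead-beat observers of [3] applicable. The proof in [2] is the only earlier one known to us. It starts from an observability criterion in [3] and separates the cases $k_1=k_2$ and $k_1\ne k_2$. In the second case it derives a Riccati equation and a second-order equation for $s$, eliminates the derivatives, and solves the coefficient equations of the resulting cubic.

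The related problem of recovering the parameters of one species from its nutrient curve was considered in [5]. The argument there uses $s(t)\to0$ as $t\to+\infty$, which fails for positive mortality, and we do not rely on it. Writing a biomass as a function of the nutrient is a classical device: see [1] for fermentation and [4] for its counterpart in epidemics.

Our proof applies this device to both species and compares the two formulas at $s=0$ and $s=+\infty$. The paper contains:

- a short proof of the full characterization in [2] (Theorem 3.1),
- its extension to two-species batch cultures whose growth rates are analytic on $[0,+\infty)$ with $\mu_i'(0)>0$ (Theorem 3.3),
- three pairwise different Michaelis-Menten species whose batch culture is not strongly observable (Example 3.4),
- a common derivation of the sufficient conditions in Theorems 3.8 and 3.9 of [2] (Proposition 3.5).

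Only Sections 2 and 3.A are needed for the main theorem.

**Notations**

* A dot denotes a derivative with respect to time, and a prime a derivative with respect to $s$.
* "Analytic" means real analytic. Analyticity on $[0,+\infty)$ includes a convergent power series at $0$.
* The *identity theorem* is the fact that two analytic functions on an interval coincide if they agree on a subinterval of positive length.

## 2. Review of Strong Observability

**Definition 2.1 (see [2,3]):** *System (1.1) is strongly observable in time $r>0$ if any two solutions with the same inputs and the same output $s$ on $[0,r]$ have the same initial state. For (1.2) the input is fixed at $D\equiv0$.*

The next lemma is equivalent to identity (2.13) in [2]. We prove it directly.

**Lemma 2.2:** *Let $n=2$. If (1.1) or (1.2) is not strongly observable in time $r$, then that system has a solution along which $g_1(s)x_1/(g_2(s)x_2)$ is constant on $[0,r]$.*

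**Proof:** Let $(x,s)$ and $(\bar x,s)$ be solutions on $[0,r]$ with the same inputs and $x(0)\ne\bar x(0)$. Since $x_i$ and $\bar x_i$ solve the same scalar linear equation, $\bar x_i=\lambda_ix_i$ for constants $(\lambda_1,\lambda_2)\ne(1,1)$. Subtracting the two equations for $\dot s$ gives

$$(\lambda_1-1)g_1(s)x_1+(\lambda_2-1)g_2(s)x_2=0$$

almost everywhere, hence on all of $[0,r]$ by continuity. The two positive functions $g_i(s)x_i$ are therefore proportional. ◁

## 3. Strong Observability of the Bioreactor

### 3.A. Batch culture with Michaelis-Menten kinetics for $n=2$

**Theorem 3.1 (Theorem 3.5 and Remark 3.6 in [2]):** *Let $r>0$. System (1.2), (1.3) with $n=2$ fails to be strongly observable in time $r$ if and only if $a_1=a_2$, $b_1=b_2$ and $k_1=k_2$.*

**Remark 3.2:** The idea is that, if observability fails, each species could produce the observed nutrient curve on its own. The parameters of a single species can then be read from that curve.

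**Proof:** If the parameters coincide, exchanging two unequal initial populations leaves the output unchanged.

Conversely, suppose that strong observability in time $r$ fails, and take the solution given by Lemma 2.2. The positive terms $\mu_i(s)x_i$ are proportional, so each is a constant fraction $\theta_i>0$ of their sum $-\dot s$. Thus $z_i:=x_i/\theta_i$ satisfy, on $[0,r]$,

$$\dot z_i=(\mu_i(s)-b_i)z_i,\qquad -\dot s=\mu_1(s)z_1=\mu_2(s)z_2>0. \tag{3.1}$$

Since $\dot s<0$, we may use $s\in J:=[s(r),s(0)]$ as the independent variable. Then

$$\frac{dz_i}{ds}=\frac{b_i}{\mu_i(s)}-1. \tag{3.2}$$

By (1.3), this integrates to $a_iz_i=c_i+(b_i-a_i)s+b_ik_i\ln s$, with $c_i$ constant. The equality $\mu_1z_1=\mu_2z_2$, divided by $s$, becomes

$$\frac{c_1+(b_1-a_1)s+b_1k_1\ln s}{k_1+s}=\frac{c_2+(b_2-a_2)s+b_2k_2\ln s}{k_2+s}. \tag{3.3}$$

Both sides are analytic on $(0,+\infty)$ and agree on $J$. By the identity theorem, (3.3) holds for every $s>0$, including values that the solution never takes.

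Dividing (3.3) by $\ln s$ and letting $s\to0^+$ gives $b_1=b_2$. Letting $s\to+\infty$ in (3.3) gives $b_1-a_1=b_2-a_2$, so $a_1=a_2$.

Now (3.1) yields

$$\frac{z_1(t)}{z_2(t)}=\frac{k_1+s(t)}{k_2+s(t)},\qquad t\in[0,r].$$

If $k_1<k_2$, the left side strictly increases, because its logarithmic derivative is $\mu_1(s)-\mu_2(s)>0$. The right side decreases, because $s(t)$ does. This is impossible, and by symmetry so is $k_2<k_1$. Hence $k_1=k_2$. ◁

### 3.B. Batch culture with analytic kinetics for $n=2$

The same method applies without explicit formulas. The next result includes, for example, the Haldane rates $as/(k+s+s^2/K)$ with $a,k,K>0$.

**Theorem 3.3:** *Consider (1.2) with $n=2$ under the assumptions of Section 1. Suppose that $\mu_1,\mu_2$ are analytic on $[0,+\infty)$ with $\mu_i'(0)>0$, and let $r>0$. Strong observability in time $r$ fails if and only if $\mu_1\equiv\mu_2$ and $b_1=b_2$.*

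**Proof:** Identical species can be exchanged, as before. Conversely, if strong observability fails, then (3.1) and (3.2) hold, since their derivation did not use (1.3).

Put $\beta_i:=b_i/\mu_i'(0)$. The function $b_i/\mu_i(s)-\beta_i/s$ extends analytically to $[0,+\infty)$. Hence $z_i=\beta_i\ln s+h_i(s)$ on $J$, with $h_i$ analytic on $[0,+\infty)$. By (3.1) and the identity theorem,

$$\big(\beta_1\mu_1(s)-\beta_2\mu_2(s)\big)\ln s=\mu_2(s)h_2(s)-\mu_1(s)h_1(s)\qquad\text{for all }s>0.$$

A non-zero quotient of functions analytic at $0$ is asymptotic, as $s\to0^+$, to $Cs^m$ for some $C\neq0$ and integer $m$. The function $\ln s$ is not. Therefore $\beta_1\mu_1\equiv\beta_2\mu_2$, and differentiating at $0$ gives $b_1=b_2=:b$.

If $b>0$, then $z_1/z_2=\mu_2/\mu_1=\beta_1/\beta_2$ is constant. Its logarithmic time derivative $\mu_1-\mu_2$ thus vanishes on $J$, hence everywhere.

If $b=0$, then (3.2) gives $z_i=c_i-s$ with $c_i>0$. Thus $\mu_1(s)(c_1-s)=\mu_2(s)(c_2-s)$ on $J$, hence for all $s>0$. Taking $s=c_1$ gives $c_1=c_2$, and so $\mu_1\equiv\mu_2$. ◁

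### 3.C. Batch culture for $n=3$

**Example 3.4:** Let $\nu(s):=s/(1+s)$, and consider (1.2) with

$$\mu_1=\nu,\qquad\mu_2=2\nu,\qquad\mu_3=3\nu,\qquad b_1=b_2=0,\qquad b_3=1.$$

Let $s$ solve $\dot s=-\nu(s)(1-s)$ with $s(0)=1/2$. It remains in $(0,1)$ and satisfies

$$\frac{d}{dt}\ln(1-s)=\nu(s),\qquad\frac{d}{dt}\ln s=2\nu(s)-1.$$

Consequently, for every $\theta\in(0,1)$, the positive functions

$$x_1=(1-\theta)(1-s),\qquad x_2=\frac\theta2(1-s)^2,\qquad x_3=\frac\theta3\,s(1-s)$$

satisfy the three population equations. The nutrient equation holds as well, because $x_1+2x_2+3x_3=1-s$. Different values of $\theta$ give different initial states with the same output. The system is therefore not strongly observable in any time $r>0$, although by Theorem 3.1 the culture of any two of these species is. ◁

### 3.D. Sufficient conditions for the chemostat with $n=2$

For completeness, we also obtain Theorems 3.8 and 3.9 of [2] from Lemma 2.2. The idea is the one used in [2], with a single integral in place of the comparison arguments.

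**Proposition 3.5:** *Consider (1.1) with $n=2$. Suppose that $\kappa:=(\ln(g_1/g_2))'$ and $f:=(\mu_2-\mu_1+b_1-b_2)/\kappa$ have no zeros in $A$, and that $T:=\int_A d\sigma/|f(\sigma)|$ is finite. Then (1.1) is strongly observable in every time $r\ge T$.*

**Proof:** Suppose that strong observability in time $r$ fails. Logarithmic differentiation of the constant ratio in Lemma 2.2 gives $\dot s=f(s)$ almost everywhere on $[0,r]$. Since $s(0)$ and $s(r)$ lie in the open interval $A$,

$$r=\int_{s(0)}^{s(r)}\frac{d\sigma}{f(\sigma)}<T.\qquad ◁$$

**Remark 3.6:** The hypotheses of [2, Theorem 3.8] say that $\kappa\neq0$ and $|f|\ge c>0$ on $A=(0,s_{in})$. Then $T\le s_{in}/c$. Those of [2, Theorem 3.9] say that $\kappa\neq0$ and $|f(s)|\ge as^2+c$ on $A=(0,+\infty)$, with $a,c>0$. Splitting the integral at $1$ then gives $T\le c^{-1}+a^{-1}$. These are the observation times stated in [2].

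## 4. Concluding Remarks

For two Michaelis-Menten species in a batch culture with constant yields, loss of strong observability forces the identity (3.3). Its behavior at the two ends of $(0,+\infty)$ identifies the mortality rates and the maximal growth rates, and monotonicity identifies the half-saturation constants. The same integration handles analytic growth rates with a simple zero at the origin.

The reduction to single species uses the fact that two linearly dependent positive functions are proportional. Example 3.4 shows that a criterion for three species must involve more than pairwise comparison of the parameters. We do not obtain such a criterion here.

## References

[1] Bouville, M., "Fermentation Kinetics Including Product and Substrate Inhibitions Plus Biomass Death: A Mathematical Analysis", arXiv:q-bio/0509014, 2005.

[2] Karafyllis, I. and Z.-P. Jiang, "Reduced Order Dead-Beat Observers for a Bioreactor", arXiv:1006.4916, 2010.

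[3] Karafyllis, I. and Z.-P. Jiang, "Hybrid Dead-Beat Observers for a Class of Nonlinear Systems", arXiv:1005.3984, 2010.

[4] Kermack, W. O. and A. G. McKendrick, "A Contribution to the Mathematical Theory of Epidemics", *Proceedings of the Royal Society of London A*, 115, 1927, 700-721.

[5] Schönerklee, M. and M. Peev, "Parameter Estimation in Biokinetic Degradation Models in Wastewater Treatment - A Novel Approach Relevant for Micro-pollutant Removal", arXiv:0709.2071, 2007.

[6] Smith, H. and P. Waltman, *The Theory of the Chemostat. Dynamics of Microbial Competition*, Cambridge University Press, Cambridge, 1995.
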